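# First and second order error estimates for semi-infinite elliptic control problems with nondegenerate active points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear finite elements for linear-quadratic elliptic control problems on convex polytopes in dimension $n=2,3$, with finitely many controls and a pointwise state bound on a compact interior set. We assume a Slater condition, and that the optimal state touches the bound in finitely many points and separates from it at least quadratically. On quasi-uniform meshes the control error is then $O(h)$, without a logarithm. It is $O(h^2|\log h|)$ if the Lagrange multipliers vanish at every active point that can be moved by a critical direction. For interior active points and a unique multiplier this condition is sharp: if it fails, the error has exact order $h$ on some quasi-uniform family. Whether or not it holds, one remeshing step, computed from the discrete solution and using $O(h^{-n})$ elements, gives the error $O(h^2)$.

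**Keywords:** elliptic optimal control, state constraints, semi-infinite optimization, finite elements, graded meshes

**AMS Subject Classification:** 49M25, 49N10, 65N15, 65N30, 90C34

## 1. Introduction

This paper is concerned with the discretization error in elliptic control problems that have finitely many control parameters and a pointwise bound on the state. The points where the bound is attained are not known beforehand, and they move when the control or the mesh changes. We determine how much accuracy this motion costs and how the loss can be recovered.

Our starting point is the work of Merino, Neitzel and Tröltzsch [1], see also [2]. For quasi-uniform meshes of a convex polygon, they derive the order $h\sqrt{|\log h|}$ from a Slater condition [1, Theorem 3.8]. Their main result [1, Theorem 3.23] is the order $h^2|\log h|$, known from [3] for constraints in finitely many prescribed points. It requires that the active set consist of finitely many nondegenerate interior maxima, that there be as many strongly active constraints as controls, and that an associated matrix be regular. They ask whether the counting condition is necessary, and report an example that violates it and shows only first order. Their later paper [4] uses the a priori estimates to discard constraints and proposes a heuristic adaptive refinement strategy.

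We keep the Slater condition and a weaker form of the first requirement, and drop the other two. Under these hypotheses, in two and three dimensions, we prove the following.

- The control error is bounded by a multiple of the local mesh size at the active points (Theorem 3.6). On quasi-uniform meshes this is $O(h)$.
- The order $h^2|\log h|$ holds under a condition that is strictly weaker than those of [1] (Theorem 3.7). For interior active points and a unique multiplier, this condition is also necessary for that order to hold on all quasi-uniform families (Corollary 3.10).
- Without that condition, a second solve on a computable graded mesh with $O(h^{-n})$ elements gives the order $h^2$ (Theorem 3.12). In general, no mesh with that many elements gives a better order (Example $E_3$).

Under the Slater condition alone, we do not improve the order $h\sqrt{|\log h|}$.

Let us relate the arguments to earlier work. When exactly known constraints are restricted to a grid, Still [5] showed that the rate depends on whether the minimizer is strict of order one or two. Here the constraints also carry a finite element error, whose maximum norm can contain a logarithm [6, 7]. We show that this part of the error cancels to leading order. Nonunique multipliers are handled by Hoffman's error bound [8], as in the stability theory of nonlinear programs [9, 10]. Meshes graded towards prescribed constraint points were used in [11] for control functions.

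We also need pointwise finite element estimates. Logarithm-free gradient bounds are classical on quasi-uniform meshes [12, 13] and are known on mildly graded ones [14]. We prove the localized version that we need, using the superapproximation argument of [15] and mean oscillation estimates in the spirit of [16].

Section 2 introduces the problem. Section 3 contains the error analysis, Section 4 carries it over to Dirichlet boundary control, and Section 5 gives explicit examples.

## 2. Problem setting and analysis

We consider the problem

$$
(P)\qquad
\begin{cases}
\displaystyle\min_{u\in U_{ad}}\ \frac12\int_\Omega (y-y_d)^2\,dx+\frac\kappa2|u|^2\\[1mm]
\displaystyle\text{subject to } Ay=\sum_{i=1}^M u_ie_i\ \text{ in }\Omega,\quad y=0\ \text{ on }\Gamma,\quad y\le b\ \text{ in }K.
\end{cases}
$$

**Assumption 2.1.** The domain $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded convex polytope with boundary $\Gamma$, and $K\subset\Omega$ is compact. We have $\kappa>0$, $b\in\mathbb R$, $y_d\in L^2(\Omega)$, and $e_i\in C^{0,\beta}(\bar\Omega)$ for some $\beta\in(0,1)$. The operator
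$$Ay=-\sum_{k,l=1}^n\partial_l(a_{kl}\partial_ky)+a_0y$$
is symmetric and uniformly elliptic, with $a_{kl}\in C^{1,\beta}(\bar\Omega)$ and $0\le a_0\in C^{0,\beta}(\bar\Omega)$. Finally, $U_{ad}=\{u\in\mathbb R^M: u_a\le u_i\le u_b\text{ for all }i\}$ with $-\infty\le u_a<u_b\le\infty$.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean ones. The bilinear form of $A$ is $a(\cdot,\cdot)$, and $B_r(x)$ is an open ball.

**Lemma 2.2.** *For $e\in L^2(\Omega)$, the solution $y\in H^1_0(\Omega)$ of $Ay=e$ satisfies $\|y\|_{H^2(\Omega)}\le c\|e\|$. Weak solutions with Hölder continuous right-hand side belong to $C^2(\Omega)$. If $Az=0$ in a ball $B_t\subset\Omega$ with $t\le1$, then*
$$
\|\nabla^2z\|_{L^2(B_{t/2})}\le ct^{-1}\|z\|_{H^1(B_t)},\qquad
\|\nabla z\|_{L^\infty(B_{t/2})}\le ct^{-n/2}\|z\|_{H^1(B_t)}.\tag{2.1}
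$$

*Proof.* For the first two statements see [17, 18]. Let $\bar z$ be the mean of $z$ over $B_t$. Then $A(z-\bar z)=-a_0\bar z$ and $|\bar z|\le ct^{-n/2}\|z\|_{L^2(B_t)}$. Scale to the unit ball, and apply the interior $H^2$, $L^\infty$ and $C^1$ estimates [18, Theorems 8.8, 8.17, 8.32] and Poincaré's inequality to $z-\bar z$. □

Let $y_i\in H_0^1(\Omega)$ solve $Ay_i=e_i$, and put $\mathbf y=(y_1,\dots,y_M)^T$ and $y_u=\langle u,\mathbf y\rangle$. Then $(P)$ is the semi-infinite program
$$\min_{u\in U_{ad}}f(u):=\tfrac12\|y_u-y_d\|^2+\tfrac\kappa2|u|^2\quad\text{subject to } y_u\le b\ \text{ in }K.$$
The Hessian $Q$ of $f$ is constant and satisfies $Q\ge\kappa I$.

**Assumption 2.3.** There are $u^\gamma\in U_{ad}$ and $\gamma>0$ with $y_{u^\gamma}\le b-\gamma$ in $K$.

Let $\mathcal N(u)$ be the normal cone of $U_{ad}$ at $u$. Convex programming theory [19] gives the following.

**Proposition 2.4.** *Under Assumptions 2.1 and 2.3, $(P)$ has a unique solution $\bar u$, with state $\bar y=y_{\bar u}$. There are $\nu\in\mathcal N(\bar u)$ and a measure $\mu\ge0$, supported in $Z:=\{x\in K:\bar y(x)=b\}$, such that*
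$$\nabla f(\bar u)+\int_K\mathbf y\,d\mu+\nu=0.\tag{2.2}$$

**Assumption 2.5.** The active set $Z=\{\bar x_1,\dots,\bar x_N\}$ is finite and nonempty, and there is $\sigma>0$ with
$$\bar y(x)\le b-\sigma\operatorname{dist}(x,Z)^2\qquad\forall x\in K.$$

We identify a multiplier $\mu=\sum_j\mu_j\delta_{\bar x_j}$ with the vector $(\mu_j)$ and denote the set of all multipliers by $\Lambda$. This set is closed. Testing (2.2) with $u^\gamma-\bar u$ shows that it is bounded.

**Definition 2.6.** Let $\mathcal D$ be the tangent cone of $U_{ad}$ at $\bar u$. The *critical cone* is
$$\mathcal C=\{w\in\mathcal D:\ \langle\nabla f(\bar u),w\rangle\le0,\ \ y_w(\bar x_j)\le0\text{ for all }j\}.$$
We call $\bar x_j$ *mobile* if $\nabla y_w(\bar x_j)\ne0$ for some $w\in\mathcal C$.

The name reflects that, for $\bar x_j\in\operatorname{int}K$, the nearby maximum point of $y_{\bar u+tw}$ has velocity $-\nabla^2\bar y(\bar x_j)^{-1}\nabla y_w(\bar x_j)$ at $t=0$.

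Testing (2.2) with $w\in\mathcal C$ gives a vanishing sum of nonpositive terms. Hence
$$\langle\nabla f(\bar u),w\rangle=0,\qquad\mu_jy_w(\bar x_j)=0,\qquad\nu_iw_i=0\qquad\forall w\in\mathcal C.\tag{2.3}$$

**Remark 1.** Assumption 2.5 follows from [1, Assumption 3.11], by [1, Lemma 3.12], and it also admits active points on $\partial K$. The remaining hypotheses of [1, Theorem 3.23] say that the gradients of the strongly active constraints form a basis of $\mathbb R^M$. By (2.3) they imply $\mathcal C=\{0\}$, so that no point is mobile.

## 3. Finite-element discretization and convergence

Assumptions 2.1, 2.3 and 2.5 hold throughout this section.

### 3.1. Discretization of the state equation

Let $\mathcal T^h$ be a conforming triangulation of $\Omega$ by closed simplices $T$ of diameter $h_T$.

**Assumption 3.1.** There is $c_0\ge1$, independent of $h$, such that every $T$ contains a ball of diameter $h_T/c_0$, and
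$$c_0^{-1}h^2\le h_T\le c_0h,\qquad h_{T'}\le c_0\big(h_T+h\operatorname{dist}(T,T')^{3/4}\big)\qquad\forall T,T'\in\mathcal T^h.\tag{3.1}$$

Every quasi-uniform family has this property. Below, the constants $c$ and the threshold implicit in "small $h$" depend only on the data and on $c_0$.

Let $V^h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions, $I_h$ the nodal interpolation operator, and $y_i^h\in V^h$ the Galerkin approximation of $y_i$. The standard theory [20] gives
$$a(y_i-y_i^h,\phi)=0\quad\forall\phi\in V^h,\qquad\|y_i-y_i^h\|\le ch^2.\tag{3.2}$$

We first recall a discrete Caccioppoli inequality, with the argument of [15].

**Lemma 3.2.** *Let $B_r\subset\Omega$, $r\le1$, and let all elements meeting $B_r$ have diameter at most $r/4$. Let $v$ be continuous and piecewise linear, let $\zeta\in H^1(\Omega)$, and suppose $a(v+\zeta,\phi)=0$ for all $\phi\in V^h$. Then*
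$$\|\nabla v\|_{L^2(B_{r/2})}\le c\big(r^{-1}\|v\|_{L^2(B_r)}+\|\zeta\|_{H^1(B_r)}\big).$$

*Proof.* Choose $\omega\in C_c^\infty(B_{3r/4})$ with $\omega=1$ on $B_{r/2}$ and $|\nabla^k\omega|\le cr^{-k}$ for $k\le2$. Put $w=\omega^2v$, $X=\|\omega\nabla v\|$ and $W=r^{-1}\|v\|_{L^2(B_r)}$. Since $v$ is affine on each $T$,
$$\|w-I_hw\|_{H^1(T)}\le ch_T\|\nabla^2w\|_{L^2(T)}\le c\frac{h_T}{r}\big(\|\omega\nabla v\|_{L^2(T)}+r^{-1}\|v\|_{L^2(T)}\big).$$
Only elements contained in $B_r$ contribute. Therefore $\|I_hw\|_{H^1(\Omega)}\le c(X+W)$, and the inverse inequality gives $|a(v,w-I_hw)|\le cW(X+W)$. By ellipticity,
$$X^2\le c\,a(v,w)+cXW=c\,a(v,w-I_hw)-c\,a(\zeta,I_hw)+cXW\le c\big(W+\|\zeta\|_{H^1(B_r)}\big)(X+W).$$
Young's inequality completes the proof. □

**Proposition 3.3.** *Let $K_0\subset\Omega$ be compact, $R=\min\{1,\frac14\operatorname{dist}(K_0,\Gamma)\}$, and $\epsilon=y_i-y_i^h$. For small $h$, every $x_0\in K_0$, and every element $T_0\ni x_0$ with diameter $h_0$,*
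$$\|\nabla\epsilon\|_{L^\infty(T_0)}\le ch_0,\qquad\|\epsilon\|_{L^\infty(T_0)}\le c\big(h^2+h_0^2|\log h|\big),\tag{3.3}$$
$$\inf_{t\in\mathbb R}\|\epsilon-t\|_{L^2(B_r(x_0))}\le ch^2r^{n/2}\qquad\text{for }8c_0h_0\le r\le R.\tag{3.4}$$
*The constants may also depend on $K_0$.*

*Proof.* Write $B_r=B_r(x_0)$, $r_k=2^{-k}R$ and $H_k=h_0+hr_k^{3/4}$. Let $m$ be the largest index with $r_m\ge8c_0h_0$. By (3.1), elements meeting $B_{r_k}$ have diameter at most $c_0H_k$. Since $r_m\ge8h^2$, we have $hr_m^{-1/4}\le h^{1/2}$. For small $h$ it follows that
$$c_0H_k\le\frac{r_k}4\ \ (k\le m),\qquad\sum_{k\le m}\frac{H_k}{r_k}\le c,\qquad H_m\le ch_0,\qquad m\le c|\log h|.\tag{3.5}$$
For $0\le k\le m$, let $\bar\epsilon_k$ be the mean of $\epsilon$ over $B_{r_k}$, and define
$$O_k=r_k^{-1-n/2}\|\epsilon-\bar\epsilon_k\|_{L^2(B_{r_k})},\qquad E_k=r_k^{-n/2}\|\epsilon\|_{H^1(B_{r_k/2})},\qquad S_k=h^2+\sum_{l<k}\frac{H_l}{r_l}E_l.$$

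*Step 1: energy estimate.* Apply Lemma 3.2 with $v=I_hy_i-y_i^h-\bar\epsilon_k$ and $\zeta=y_i-I_hy_i+\bar\epsilon_k$. On $B_{r_k}$ we have $|y_i-I_hy_i|\le cH_k^2$ and $|\nabla(y_i-I_hy_i)|\le cH_k$. Hence
$$E_k\le c\big(H_k+O_k+|\bar\epsilon_k|\big).\tag{3.6}$$

*Step 2: duality.* We claim that
$$O_k\le cS_k.\tag{3.7}$$
For $k\le3$ this follows from (3.2), so let $k\ge4$. Take $g$ with $\|g\|=1$ and mean zero that vanishes outside $B_{r_k}$. Let $\psi\in H_0^1(\Omega)$ solve $A\psi=g$.

For $2r_k\le t\le R$, define $z\in H^1_0(\Omega)$ by $a(z,\phi)=(\psi,\phi)_{H^1(\Omega\setminus B_t)}$ for all $\phi\in H_0^1(\Omega)$. Then $Az=0$ in $B_t$ and $\|z\|_{H^1(\Omega)}\le c\|\psi\|_{H^1(\Omega\setminus B_t)}$. By (2.1),
$$\|\psi\|^2_{H^1(\Omega\setminus B_t)}=(g,z-z(x_0))\le cr_k^{1+n/2}\|\nabla z\|_{L^\infty(B_{t/2})}\le cr_k^{1+n/2}t^{-n/2}\|z\|_{H^1(\Omega)}.$$
Thus $\|\psi\|_{H^1(\Omega\setminus B_t)}\le cr_k^{1+n/2}t^{-n/2}$.

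Fix $\chi\in C_c^\infty(B_{r_2})$ with $\chi=1$ on $B_{r_3}$, and put $\varphi=\chi\psi$. The last bound with $t=r_3$ gives $\|A\varphi-g\|\le cr_k^{1+n/2}$. For $4r_k\le s\le R$, cover $B_{r_2}\setminus B_s$ by balls of radius $s/4$ centered in this set, whose doubles have bounded overlap. Then (2.1) gives
$$\|\nabla^2\varphi\|_{L^2(\Omega\setminus B_s)}\le cs^{-1}\|\psi\|_{H^1(\Omega\setminus B_{s/2})}\le c(r_k/s)^{1+n/2}.\tag{3.8}$$
Also $\|\nabla^2\varphi\|\le c$ by Lemma 2.2. From (3.2) we obtain
$$|(\epsilon,g)|\le|a(\epsilon,\varphi-I_h\varphi)|+ch^2r_k^{1+n/2}\le c\sum_Th_T\|\epsilon\|_{H^1(T)}\|\nabla^2\varphi\|_{L^2(T)}+ch^2r_k^{1+n/2}.$$

Assign to each $T$ meeting $B_{r_2}$ the largest $l\in\{2,\dots,k-2\}$ for which $T$ meets $B_{r_l}$. Then $h_T\le c_0H_l$ and $T\subset B_{r_{l-2}/2}$. If $l<k-2$, then $T$ misses $B_{r_{l+1}}$. By (3.8), or by $\|\nabla^2\varphi\|\le c$ when $l=k-2$, the elements with index $l$ contribute at most
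$$cH_l\,r_l^{n/2}E_{l-2}\,(r_k/r_l)^{1+n/2}\le cr_k^{1+n/2}\frac{H_{l-2}}{r_{l-2}}E_{l-2}.$$
Summing over $l$ and taking the supremum over $g$ proves (3.7).

*Step 3: iteration.* We have $|\bar\epsilon_0|\le ch^2$ and $|\bar\epsilon_{l+1}-\bar\epsilon_l|\le cr_lO_l$. Therefore
$$|\bar\epsilon_k|\le ch^2+c\sum_{l<k}r_lO_l\le cS_k.\tag{3.9}$$
Now (3.6) gives $E_k\le c(H_k+S_k)$, and so
$$S_{k+1}\le\Big(1+c\frac{H_k}{r_k}\Big)S_k+c\frac{H_k^2}{r_k}.$$
By (3.5) and the discrete Gronwall lemma,
$$S_k\le c\Big(h^2+\sum_{l<k}\frac{H_l^2}{r_l}\Big)\le c\Big(h^2+\frac{h_0^2}{r_k}\Big).$$

With (3.7), this proves (3.4). It also gives $E_m+O_m\le ch_0$, and the first inequality in (3.9) gives $|\bar\epsilon_m|\le c(h^2+mh_0^2)$. Finally, $T_0\subset B_{r_m/2}$ and $r_m\le16c_0h_0$. Inverse inequalities on $T_0$ for the affine function $I_hy_i-y_i^h-\bar\epsilon_m$ now yield (3.3). □

With $\mathbf y^h=(y_1^h,\dots,y_M^h)^T$ and $y^h_u=\langle u,\mathbf y^h\rangle$, the discrete problem is that of [1]:
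$$(P^h)\qquad\min_{u\in U_{ad}}f^h(u):=\tfrac12\|y^h_u-y_d\|^2+\tfrac\kappa2|u|^2\quad\text{subject to } y^h_u\le b\ \text{ in }K.$$
By (3.2), $|\nabla f^h-\nabla f|\le ch^2$ on bounded sets. By (3.3), $|\mathbf y^h-\mathbf y|\le ch^2|\log h|$ in $K$.

### 3.2. Intermediate convergence analysis

**Lemma 3.4.** *For small $h$, $(P^h)$ has a unique solution $\bar u^h$, with state $\bar y^h=y^h_{\bar u^h}$. There are $\nu^h\in\mathcal N(\bar u^h)$ and a measure $\mu^h\ge0$, supported in $\{x\in K:\bar y^h(x)=b\}$, such that*
$$\nabla f^h(\bar u^h)+\int_K\mathbf y^h\,d\mu^h+\nu^h=0,\qquad|\bar u^h|+\mu^h(K)\le c.\tag{3.10}$$
*For every $\mu\in\Lambda$, the error $v:=\bar u^h-\bar u$ satisfies*
$$\kappa|v|^2\le ch^2|v|+\int_K(y^h_{\bar u}-b)\,d\mu^h+\int_K(y_{\bar u^h}-\bar y^h)\,d\mu.\tag{3.11}$$

*Proof.* For small $h$ we have $y^h_{u^\gamma}\le b-\gamma/2$ in $K$. This gives existence, uniqueness and the optimality system. The inequality $f^h(\bar u^h)\le f^h(u^\gamma)$ bounds $\bar u^h$, and testing the system with $u^\gamma-\bar u^h$ bounds $\mu^h(K)$.

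Next, $\langle\nu^h,v\rangle\ge0\ge\langle\nu,v\rangle$ and $\bar y^h\le b$ in $K$. Testing (3.10) and (2.2) with $v$ therefore gives
$$\langle\nabla f^h(\bar u^h),v\rangle\le\int_K(y^h_{\bar u}-b)\,d\mu^h,\qquad-\langle\nabla f(\bar u),v\rangle\le\int_K(y_{\bar u^h}-\bar y^h)\,d\mu.\tag{3.12}$$
Add these inequalities and use $Q\ge\kappa I$. □

Both integrands in (3.11) are at most $ch^2|\log h|$. This recovers the bound $|v|\le ch\sqrt{|\log h|}$ of [1]. To go further, we show that the two integrals nearly cancel.

Fix $R_0\le1$ such that the closed balls of radius $R_0$ about the points $\bar x_j$ are disjoint and lie in $\Omega$. Let $K_j$ be the intersection of the $j$-th ball with $K$. Since $\bar u^h\to\bar u$, for small $h$ all active points of $\bar y^h$ lie in $\bigcup_jK_j$, and every bound attained by $\bar u^h$ is also attained by $\bar u$. In particular $\nu^h\in\mathcal N(\bar u)$. We put
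$$\mu^h_j=\mu^h(K_j),\qquad h_*=\max\{h_T:T\cap Z\ne\emptyset\},\qquad\eta=h^2+h_*^2|\log h|.$$
By (3.1), $\eta\le ch_*$.

**Lemma 3.5.** *Let $h$ be small, $x\in K_j$, $r=|x-\bar x_j|$ and $|u-\bar u|\le1$. Then*
$$|\mathbf y^h(x)-\mathbf y(x)|\le c(\eta+r^2),\tag{3.13}$$
$$y_u^h(x)-y_u^h(\bar x_j)\le-\frac\sigma4r^2+c\big(h_*+|u-\bar u|\big)^2.\tag{3.14}$$

*Proof.* Elements meeting the segment from $\bar x_j$ to $x$ have diameter at most $c_0(h_*+hr^{3/4})$. Distinguishing $r\le h^2$ and $r>h^2$, we find $hr^{3/4}\le h^2+h^{1/2}r$. Integrating the gradient estimate in (3.3) along the segment gives
$$|(\mathbf y^h-\mathbf y)(x)-(\mathbf y^h-\mathbf y)(\bar x_j)|\le c\big(h_*r+h^{1/2}r^2\big).$$
The second estimate in (3.3) gives $|(\mathbf y^h-\mathbf y)(\bar x_j)|\le c\eta$, and (3.13) follows.

Now write $y^h_u=\bar y+y_{u-\bar u}+\langle u,\mathbf y^h-\mathbf y\rangle$. By Assumption 2.5, the left side of (3.14) is at most
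$$-\sigma r^2+c|u-\bar u|r+ch_*r+ch^{1/2}r^2.$$
Young's inequality gives (3.14). □

We use Hoffman's theorem [8] in the following form. If $P=\{z:Bz\le d\}$ is a nonempty polyhedron, then $\operatorname{dist}(z,P)\le c\,|(Bz-d)_+|$ for all $z$, where $c$ depends only on $B$.

**Theorem 3.6.** *Let Assumptions 2.1, 2.3, 2.5 and 3.1 hold. For small $h$,*
$$|\bar u-\bar u^h|+\operatorname{dist}\big((\mu_j^h)_j,\Lambda\big)\le ch_*.$$
*Every $x\in K_j$ with $\bar y^h(x)\ge\bar y^h(\bar x_j)$, and in particular every active point of $\bar y^h$ in $K_j$, satisfies $|x-\bar x_j|\le ch_*$. On quasi-uniform meshes, $|\bar u-\bar u^h|\le ch$.*

*Proof.* By (3.14) with $u=\bar u^h$, every such point $x$ satisfies
$$|x-\bar x_j|\le c(h_*+|v|).\tag{3.15}$$
With (3.13), this gives $|\mathbf y^h(x)-\mathbf y(\bar x_j)|\le c(h_*+|v|)$ on $K_j\cap\operatorname{supp}\mu^h$. Hence (3.10) implies
$$\Big|\nabla f(\bar u)+\sum_j\mu_j^h\,\mathbf y(\bar x_j)+\nu^h\Big|\le c(h_*+|v|).$$
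The pairs $(\mu,\nu)\in\mathbb R^N_+\times\mathcal N(\bar u)$ that satisfy (2.2) form a nonempty polyhedron independent of $h$. By Hoffman's theorem there is $\mu\in\Lambda$ with
$$|\mu_j-\mu_j^h|\le c(h_*+|v|)\qquad\forall j.\tag{3.16}$$

We use this multiplier in (3.11). Put $\epsilon_j=y^h_{\bar u}(\bar x_j)-b$, so that $|\epsilon_j|\le c\eta$ by (3.13). From (3.14) with $u=\bar u$ we get
$$\int_K(y^h_{\bar u}-b)\,d\mu^h\le\sum_j\mu_j^h\epsilon_j+ch_*^2.\tag{3.17}$$
On the other hand,
$$(y_{\bar u^h}-\bar y^h)(\bar x_j)=-\epsilon_j-\langle v,(\mathbf y^h-\mathbf y)(\bar x_j)\rangle\le-\epsilon_j+c\eta|v|.$$
Consequently, by (3.16) and $\eta\le ch_*$,
$$\kappa|v|^2\le\sum_j(\mu_j^h-\mu_j)\epsilon_j+c\eta|v|+ch_*^2\le ch_*|v|+ch_*^2.$$
Thus $|v|\le ch_*$. The other assertions follow from (3.15) and (3.16). □

**Remark 2.** If $Z\subset\operatorname{int}K$ and $h$ is small, it suffices to impose the constraint of $(P^h)$ at the nodes in $K$, as in [1, Lemma 3.21]. Indeed, the elements meeting $\operatorname{supp}\mu^h$ then lie in $K$. Distributing $\mu^h$ to their vertices with barycentric weights gives a multiplier of the nodal problem at $\bar u^h$.

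### 3.3. Improved error estimate

We test (3.10) with $w\in\mathcal C$. By (2.3),
$$\langle\nabla f^h(\bar u^h),w\rangle=\langle Qv,w\rangle+O(h^2|w|).$$
On $K_j\cap\operatorname{supp}\mu^h$ we have $|x-\bar x_j|\le ch_*$. There, (3.13) and Taylor's formula give
$$y_w^h(x)=y_w(\bar x_j)+\langle\nabla y_w(\bar x_j),x-\bar x_j\rangle+O(\eta|w|).$$
Hence, for all $w\in\mathcal C$,
$$\langle Qv,w\rangle=-\langle\nu^h,w\rangle-\sum_j\mu_j^hy_w(\bar x_j)-\sum_j\int_{K_j}\langle\nabla y_w(\bar x_j),x-\bar x_j\rangle\,d\mu^h+O(\eta|w|).\tag{3.18}$$
This identity gives both an upper and a lower bound for the error.

**Theorem 3.7.** *Let the assumptions of Theorem 3.6 hold and let $h$ be small. Then $\operatorname{dist}(\bar u^h-\bar u,\mathcal C)\le c\eta$. Suppose in addition that*
$$\mu_j=0\quad\text{for every }\mu\in\Lambda\text{ and every mobile point }\bar x_j.\tag{3.19}$$
*Then*
$$|\bar u-\bar u^h|\le c\big(h^2+h_*^2|\log h|\big)\le ch^2|\log h|.$$

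*Proof.* Let $J=\{j:\mu_j^h>0\}$, and let $I$ be the set of indices $i$ for which $\bar u^h_i$ lies on a bound. Then $v\in\mathcal D$ and $v_i=0$ for $i\in I$.

By (3.13), $y_v(\bar x_j)=\bar y^h(\bar x_j)-b+O(\eta)$. Thus $y_v(\bar x_j)\le c\eta$ for all $j$. If $j\in J$, then $K_j$ contains an active point of $\bar y^h$. In this case (3.14) and Theorem 3.6 give $\bar y^h(\bar x_j)\ge b-ch_*^2$, so $|y_v(\bar x_j)|\le c\eta$. Moreover, convexity, (3.12) and (3.17) give
$$\langle\nabla f(\bar u),v\rangle\le\langle\nabla f(\bar u^h),v\rangle\le c\eta.$$

So $v$ violates the relations defining the polyhedral cone
$$\{w\in\mathcal C:\ w_i=0\text{ for }i\in I,\ \ y_w(\bar x_j)=0\text{ for }j\in J\}$$
by at most $c\eta$. There are only finitely many such cones. Hoffman's theorem therefore provides an element $w$ of this cone with $|v-w|\le c\eta$. This is the first assertion.

For this $w$, the first two terms on the right of (3.18) vanish. In the third term only mobile points contribute. For these, (3.19) and Theorem 3.6 give $\mu_j^h\le ch_*$, so the term is $O(h_*^2|w|)$. We conclude that
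$$\kappa|w|^2\le\langle Qv,w\rangle+c\eta|w|\le c\eta|w|.$$
Hence $|v|\le c\eta$. □

By Remark 1, Theorem 3.7 contains [1, Theorem 3.23]. Example $E_1$ below shows that it covers more.

To show that (3.19) cannot be dropped, we have to locate the discrete active points. The next lemma is a local version of the familiar closeness of the Galerkin solution to the interpolant on uniform meshes, cf. [21].

**Lemma 3.8.** *Let $\bar x_j\in\operatorname{int}K$ and $p\in\mathbb R^n$. Let $\mathcal L$ be a triangulation of $\mathbb R^n$ whose nodes form a lattice $G$ and which is invariant under translations by $G$. Suppose that the quasi-uniform meshes $\mathcal T^h$ coincide with $z^h+h\mathcal L$ in a fixed neighborhood of $\bar x_j$, where $z^h=\bar x_j-hp$. Then, with $q(\xi)=\frac12\langle\nabla^2\bar y(\bar x_j)(\xi-p),\xi-p\rangle$,*
$$\lim_{h\to0}h^{-2}\big(y^h_{\bar u}(z^h+h\xi)-y^h_{\bar u}(z^h)\big)=q(\xi)-q(0)\qquad\forall\xi\in G.$$

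*Proof.* Put $\epsilon=\bar y-y^h_{\bar u}$ and $g_h(\xi)=h^{-2}(\epsilon(z^h+h\xi)-\epsilon(z^h))$. Since $h^{-2}(\bar y(z^h+h\xi)-b)\to q(\xi)$ locally uniformly, it suffices to show that $g_h\to0$ on $G$.

By (3.3), the functions $g_h$ are uniformly Lipschitz on every bounded set. Let $g$ be the locally uniform limit of a subsequence. Then $g(0)=0$, and $q-g$ is piecewise linear on $\mathcal L$. By (3.4), $\inf_t\|g-t\|_{L^2(B_r)}\le cr^{n/2}$ for all large $r$, where $B_r=B_r(0)$. Rescaling the orthogonality relation in (3.2) and passing to the limit gives
$$\bar a(g,\phi):=\int_{\mathbb R^n}\sum_{k,l}a_{kl}(\bar x_j)\,\partial_kg\,\partial_l\phi\,d\xi=0$$
for every nodal basis function $\phi$ of $\mathcal L$.

Let $Iq$ be the interpolant of $q$ on $\mathcal L$. Translation changes $q$ by an affine function, so $q-Iq$ is $G$-periodic. The $G$-translates of $\phi$ sum to one, and hence $\bar a(q-Iq,\phi)=0$. Therefore $s=g-(q-Iq)$ is piecewise linear and satisfies $\bar a(s,\phi)=0$ for all $\phi$. It also obeys the same oscillation bound as $g$.

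Lemma 3.2, rescaled and applied to the form $\bar a$, gives $\|\nabla s\|_{L^2(B_{r/2})}\le cr^{n/2-1}$. Fix $\xi\in G$ and put $s_\xi=s(\cdot+\xi)-s$. For large $r$ we obtain
$$\|s_\xi\|_{L^2(B_{r/4})}\le c|\xi|r^{n/2-1},\qquad\|\nabla s_\xi\|_{L^2(B_{r/8})}\le c|\xi|r^{n/2-2},$$
where the second bound is Lemma 3.2 applied to $s_\xi$. Let $r\to\infty$. Since $n\le3$, the second bound shows that $s_\xi$ is constant, and the first shows that this constant is zero. Thus $g(\xi)=s(\xi)=s(0)=0$. □

**Theorem 3.9.** *Let Assumptions 2.1, 2.3 and 2.5 hold with $Z\subset\operatorname{int}K$. Suppose that every $\mu\in\Lambda$ is positive at some mobile point. Then there is a quasi-uniform family $\mathcal T^h$, $h=1/m$, $m\to\infty$, with*
$$\liminf_{h\to0}\frac{|\bar u-\bar u^h|}{h}>0.$$

*Proof.* The convex cone $\mathcal C$ has interior points in its linear hull, so it is not covered by finitely many proper subspaces of that hull. Hence there is $w\in\mathcal C$ such that $p_j:=\nabla y_w(\bar x_j)\ne0$ at all mobile points. Since $\Lambda$ is compact,
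$$\min_{\mu\in\Lambda}\sum_j\mu_j|p_j|^2>0.\tag{3.20}$$

*Construction of the meshes.* Triangulate $\Omega$ so that every $\bar x_j$ is interior to a simplex. Joining a generic interior point to a triangulation of $\Gamma$ achieves this. Divide each simplex into $m^n$ simplices by Freudenthal's subdivision [22], using a global ordering of the vertices. Near $\bar x_j$, the result is a translate of $h\mathcal L_j$ for a fixed triangulation $\mathcal L_j$ as in Lemma 3.8, with lattice $G_j$.

By Assumption 2.5, $\nabla^2\bar y(\bar x_j)$ is negative definite. We can therefore fix $\tau>0$ so small that, for each $j$, the origin is the unique maximizer over $G_j$ of
$$q_j(\xi)=\tfrac12\langle\nabla^2\bar y(\bar x_j)(\xi-\tau p_j),\xi-\tau p_j\rangle.$$
Now move the nodes by $x\mapsto x+\sum_j\chi_j(x)t_j$. Here the $\chi_j$ are fixed cutoff functions with small disjoint supports, equal to one near $\bar x_j$. The vectors $t_j=O(h)$ are chosen so that $z_j=\bar x_j-\tau hp_j$ becomes a node. The displacement has gradient $O(h)$, so the meshes remain quasi-uniform for small $h$.

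*The lower bound.* Suppose that $|v|=o(h)$ along a subsequence. By Theorem 3.6, an active point of $\bar y^h$ in $K_j$ lies within $ch$ of $\bar x_j$, and hence in an element contained in $K$. It is thus a convex combination of active nodes $z_j+h\xi$ with $\xi\in G_j$ and $|\xi|\le c$.

By (3.3), $|\nabla y_v^h|\le c|v|$ near $\bar x_j$. For each of these finitely many $\xi\ne0$, Lemma 3.8 therefore gives
$$\bar y^h(z_j+h\xi)-\bar y^h(z_j)=h^2\big(q_j(\xi)-q_j(0)\big)+o(h^2)<0.$$
Since $\bar y^h(z_j)\le b$, only $z_j$ can be active. Thus $\mu^h=\sum_j\mu_j^h\delta_{z_j}$.

The first two terms on the right of (3.18) are nonnegative, because $\nu^h\in\mathcal N(\bar u)$ and $w\in\mathcal C$. Consequently,
$$\langle Qv,w\rangle\ge\tau h\sum_j\mu_j^h|p_j|^2-ch^2|\log h|.$$
By Theorem 3.6 and (3.20), the right side is at least a positive multiple of $h$. This contradicts $|v|=o(h)$. □

**Corollary 3.10.** *Let Assumptions 2.1, 2.3 and 2.5 hold, let $Z\subset\operatorname{int}K$, and let the multiplier be unique. If (3.19) holds, the control error is $O(h^2|\log h|)$ on every quasi-uniform family. If (3.19) fails, the error is $O(h)$ on every such family, and has exact order $h$ on at least one.*

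For nonunique multipliers one case remains undecided, namely when some, but not all, multipliers vanish at all mobile points. There we prove the upper bound $O(h)$ but no lower bound.

### 3.4. Second order convergence by one remeshing step

Theorem 3.6 gives second order as soon as $h_*\le ch^2$. The set $Z$ is unknown, but a first solve locates it to within $O(h)$. A ball of radius $O(h)$ can be meshed with size $h^2$ by $O(h^{-n})$ elements. This suggests the following method.

1. Solve $(P^h)$ on a quasi-uniform mesh, and put $S=\{x\in K:\bar y^h(x)\ge b-h^{1/2}\}$.
2. Choose a maximizer $\hat x$ of $\bar y^h$ over $S$, and delete $B_{h^{1/8}}(\hat x)$ from $S$. Repeat until $S$ is empty. Let $\hat Z$ be the set of chosen points.
3. With $d(x)=\operatorname{dist}(x,\hat Z)$, define
$$\rho(x)=h^2+\min\{d(x)^2,\ h\,d(x)^{3/4}\}.$$
Starting from a fixed initial triangulation, bisect any element with $h_T>\min_T\rho$ and restore conformity, until no such element remains. Call the result $\hat{\mathcal T}^h$.
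4. Solve $(P^h)$ on $\hat{\mathcal T}^h$, and denote the optimal control by $\hat u^h$.

In Step 3 we use the bisection algorithm of Stevenson [23], with an initial triangulation that satisfies his matching condition. It produces uniformly shape-regular meshes. By [23, Theorems 5.1 and 5.2], every element $T'$ created while bisecting $T$ and restoring conformity satisfies
$$h_T+\operatorname{dist}(T,T')\le ch_{T'}.\tag{3.21}$$

**Lemma 3.11.** *For small $h$, we have $\hat Z=\{\hat x_1,\dots,\hat x_N\}$ with $|\hat x_j-\bar x_j|\le ch$. The meshes $\hat{\mathcal T}^h$ satisfy Assumption 3.1, have at most $ch^{-n}$ elements, and satisfy $h_*\le ch^2$.*

*Proof.* By Theorem 3.6, $|\bar y^h-\bar y|\le ch$ in $K$. With Assumption 2.5, the initial set $S$ therefore satisfies
$$Z\subset S\subset\bigcup_jB_{ch^{1/4}}(\bar x_j).$$
Each deletion in Step 2 thus removes exactly one of the sets $S\cap K_j$. The point $\hat x_j$ chosen in this set satisfies $\bar y^h(\hat x_j)\ge\bar y^h(\bar x_j)$. Theorem 3.6 gives $|\hat x_j-\bar x_j|\le ch$.

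The function $\rho$ is Lipschitz with constant $2h^{4/5}$. If $T'$ is created when $T$ is bisected in Step 3, then $\min_T\rho<h_T$, and (3.21) gives $\max_{T'}\rho\le ch_{T'}$. Since $\rho\ge h^2$, the refinement terminates, and
$$h_T\le\rho(x)\le ch_T\qquad\forall x\in T\in\hat{\mathcal T}^h.\tag{3.22}$$

The function $\theta(t)=\min\{t^2,ht^{3/4}\}$ is increasing and satisfies $\theta(2t)\le4\theta(t)$. Hence
$$\rho(x')\le4\rho(x)+4h|x-x'|^{3/4}.$$
Together with $h^2\le\rho\le ch$ and (3.22), this proves (3.1). Next, $\rho(\bar x_j)\le h^2+|\hat x_j-\bar x_j|^2\le ch^2$, so $h_*\le ch^2$. Finally, shape regularity and (3.22) give
$$\#\hat{\mathcal T}^h\le c\int_\Omega\rho^{-n}dx\le c\sum_{j=1}^N\int_\Omega\Big(\big(h^2+|x-\hat x_j|^2\big)^{-n}+h^{-n}|x-\hat x_j|^{-3n/4}\Big)dx\le ch^{-n}.\qquad□$$

Applying Theorem 3.6 on $\hat{\mathcal T}^h$ gives our main result.

**Theorem 3.12.** *Let Assumptions 2.1, 2.3 and 2.5 hold. For small $h$, the method above uses $O(h^{-n})$ elements and yields*
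$$|\bar u-\hat u^h|\le ch^2.$$
*The active points of the second discrete solution lie within $ch^2$ of $Z$, and its multiplier weights lie within $ch^2$ of $\Lambda$.*

Neither the counting condition nor the matrix condition of [1, Theorem 3.23] is needed here, and the logarithm has disappeared. The method does not require knowledge of $N$, of $\sigma$, or of the constants in the estimates.

## 4. Boundary control problems

Replace the state equation in $(P)$ by
$$Ay=0\ \text{ in }\Omega,\qquad y=\sum_{i=1}^Mu_ig_i\ \text{ on }\Gamma,$$
with $g_i\in C^2(\bar\Omega)$. Let $y_i$ be the state for the boundary datum $g_i$. Let $y_i^h\in I_hg_i+V^h$ satisfy $a(y_i^h,\phi)=0$ for all $\phi\in V^h$.

**Lemma 4.1.** *Under Assumptions 2.1 and 3.1, $y_i\in H^2(\Omega)\cap C^2(\Omega)$ and (3.2) holds.*

*Proof.* The regularity follows from Lemma 2.2, since $y_i-g_i\in H_0^1(\Omega)$ and $Ag_i\in L^2(\Omega)$. The orthogonality relation is clear. Put $\epsilon=y_i-y_i^h$. Since $I_hy_i-y_i^h\in V^h$, Céa's argument gives $\|\epsilon\|_{H^1(\Omega)}\le ch$. On $\Gamma$ we have $|\epsilon|=|g_i-I_hg_i|\le ch^2$.

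Let $\psi\in H_0^1(\Omega)$ solve $A\psi=\epsilon$, and let $\partial_A\psi$ be its conormal derivative. By Green's formula and the trace theorem,
$$\|\epsilon\|^2=a(\epsilon,\psi-I_h\psi)-\int_\Gamma\epsilon\,\partial_A\psi\,ds\le ch^2\|\psi\|_{H^2(\Omega)}\le ch^2\|\epsilon\|.\qquad□$$

The proofs in Section 3 use only that $y_i\in H^1(\Omega)\cap C^2(\Omega)$, that $y_i^h$ is continuous and piecewise linear, and that (3.2) holds. We therefore obtain the following.

**Theorem 4.2.** *Theorems 3.6, 3.7, 3.9 and 3.12 and Corollary 3.10 hold for the Dirichlet boundary control problem under the same assumptions.*

Unlike [1, Theorem 4.3], this statement does not take a pointwise error bound for the state equation as a hypothesis.

## 5. Examples

The following examples are analytical. In all of them, $\Omega=(-\frac\pi2,\frac\pi2)^n$, $K=[-1,1]^n$, $A=-\Delta$, $b=1$, $U_{ad}=\mathbb R^M$, $y_1=\prod_k\cos x_k$ and $e_i=-\Delta y_i$. The control $u=0$ is a Slater point.

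### 5.1. Example $E_1$

Let $n=M=2$, $y_2=\cos3x_1\cos3x_2$, and
$$y_d=y_1+\frac4{\pi^2}\big((\kappa+1)y_1+y_2(0)\,y_2\big).\tag{5.1}$$
The functions $y_1,y_2$ are orthogonal and have squared norm $\pi^2/4$. Hence $\nabla f(1,0)=-\mathbf y(0)$. It follows that $\bar u=(1,0)^T$, $Z=\{0\}$ and $\Lambda=\{1\}$, and Assumption 2.5 holds.

There are two controls and only one active constraint, so the counting condition of [1] fails. However, $\nabla y_1(0)=\nabla y_2(0)=0$, so the origin is not mobile. Theorem 3.7 gives the order $h^2|\log h|$ on all quasi-uniform meshes, whether or not they are symmetric. The counting condition is therefore not necessary.

### 5.2. Example $E_2$

Take $y_2=\sin2x_1\cos x_2$ instead, with $y_d$ again given by (5.1). Then $\bar u$, $Z$ and $\Lambda$ are unchanged. Now $\mathcal C=\{w:w_1=0\}$ and $\nabla y_2(0)=(2,0)^T$, so the origin is mobile. By Corollary 3.10, the worst order on quasi-uniform meshes is exactly $h$. The method of Section 3.4 gives the order $h^2$.

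### 5.3. Example $E_3$

This example shows that the order in Theorem 3.12 is optimal with respect to the number of elements. Let $M=1$, $P=\|y_1\|^2$, $\kappa=2P$ and $y_d=3y_1$. Then $\bar u=1$ and $Z=\{0\}$, and Assumption 2.5 holds.

Let $\mathcal T$ be any conforming triangulation, and put $\epsilon=y_1-y_1^h$. Since $-\Delta y_1=ny_1$, we have
$$t:=(\epsilon,y_1)=\|\nabla\epsilon\|^2/n\in[0,P].$$
The unconstrained minimizer of $f^h$ is nonnegative and equals
$$\frac{3(P-t)}{3P-2t+\|\epsilon\|^2}\le1-\frac t{3P}.$$
The discrete feasible set is an interval containing $0$. Hence $\bar u-\bar u^h\ge\|\nabla\epsilon\|^2/(3nP)$.

On a small ball $B$ about the origin, $|\nabla y_1(x)-\nabla y_1(x')|\ge\frac12|x-x'|$. If $D=T\cap B$ has positive measure, then $\nabla y_1^h$ is constant on $D$, and so
$$\int_D|\nabla\epsilon|^2dx\ge\frac1{2|D|}\int_D\int_D|\nabla y_1(x)-\nabla y_1(x')|^2\,dx\,dx'\ge c|D|^{1+2/n}.$$
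Summing over $T$ and applying Hölder's inequality gives
$$|\bar u-\bar u^h|\ge c\,(\#\mathcal T)^{-2/n}$$
with $c>0$ independent of $\mathcal T$. For $\#\mathcal T=O(h^{-n})$, the right side is at least a positive multiple of $h^2$.
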